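# A polylogarithmic approximation in quasi-polynomial time for the single-origin minimum toll booth problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum toll booth problem asks for tolls, placed on as few arcs as possible, under which a given system optimal flow is a user equilibrium. This paper treats arbitrary directed networks with one origin and any number of destinations. Suppose that there are $m$ arcs and that the travel times at the system optimum are integers no larger than $W$. A randomized algorithm is given that always returns exactly valid tolls using $O(\log^3 m\,\log(mW))$ times the minimum number of booths. Its expected running time is $m^{O(\log m)}$ times a polynomial in the input length. For polynomially bounded travel times the ratio is $O(\log^4 m)$, and a linear program of quasi-polynomial size gives a lower bound of the same quality. Analogous guarantees follow for removing the negative cycles of a digraph and for the deadline version of the discrete time–cost tradeoff problem.

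**Keywords** Congestion pricing · Toll booths · Approximation algorithms · Difference constraints · Randomized rounding

## 1 Introduction

Marginal social cost pricing turns a system optimal flow into a user equilibrium, but it charges a toll on every congested arc. Collection facilities are costly, and many other toll vectors induce the same flow. Hearn and Ramana [10] therefore proposed the minimum toll booth problem (MINTB), which selects among these vectors one with the fewest positive components.

Bai et al. [1] developed a heuristic for MINTB that combines dynamic slope scaling with local search, and Bai and Rubin [2] gave an exact method based on combinatorial Benders cuts. The experiments in [1] expose two difficulties. The heuristic comes with no bound on its error, and the available lower bounds are too weak to supply one. On the largest test network, a mixed integer solver stopped after more than a day with an optimality gap of 58%.

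Most theoretical results on the problem are negative. Harks et al. [9] prove APX-hardness when the flow to be induced is arbitrary. For the system optimal flow, Basu et al. [4] show that approximation within a factor below 1.1377 is NP-hard even with one origin-destination (OD) pair. They also solve the single-commodity problem on series-parallel networks. To our knowledge, no approximation ratio sublinear in the number of arcs has been published for general networks, even with one OD-pair.

With one origin, MINTB is a special case of violating as little weight as possible in a system of difference constraints. Equivalently, one deletes arcs from a digraph until no negative cycle remains. Bérczi et al. [5] study the parameterized complexity of this problem. It contains the feedback arc set problem, which has an $O(\log n\log\log n)$-approximation on $n$ nodes [7]. It also contains two problems with much weaker published guarantees. Length-bounded cut with unit lengths has an $O(n^{2/3})$-approximation [3], and the deadline version of the discrete time–cost tradeoff problem has a ratio of half the depth of the project [6]. Under the Unique Games Conjecture, neither has a polynomial-time algorithm with a constant ratio [13,18].

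This paper shows that all of these problems, with polynomially bounded lengths, can be approximated within a polylogarithmic factor in quasi-polynomial time. For single-origin MINTB with $m$ arcs and integer travel times at most $W$, the ratio is $O(\log^3m\,\log(mW))$. The network is unrestricted and the equilibrium conditions hold exactly. The proof rounds a linear program, so it addresses the lower bound as well.

Several ingredients are borrowed. The relaxation is of the Sherali–Adams type [17]. Conditioning such a relaxation over logarithmically many levels is used, for example, by Rothvoß [15] for directed Steiner trees, and recursion through all possible midpoints goes back to Savitch [16]. Random shifts are used to stabilize a maximum by Kalai and Vempala [12] and by Miller et al. [14]. Large numbers are handled by cost scaling as in Goldberg [8]. The new ingredient is Theorem 1. It constructs a random cut for which a small increase and a rare increase behave almost like independent events.

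Section 2 expresses MINTB through node potentials, and Sect. 3 introduces the relaxation. Section 4 develops the rounding procedure. Section 5 derives the approximation guarantees, and Sect. 6 concludes.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $n$ nodes, $m\ge2$ arcs and no loops. All trips start at a node $o$, from which every node can be reached, and destination $d_k$ has demand $b_k$. Let $V$ be the set of feasible aggregate flows. As in [1], the system optimal flow $\bar v\in V$ and its travel times $s_a=s_a(\bar v)$ are given. We assume that the $s_a$ are integers in $[0,W]$, where $W\ge1$ is an integer.

A toll vector $\beta\ge0$ is *valid* if $\bar v$ is a user equilibrium under it, that is, if
$$(s+\beta)^T(v-\bar v)\ge0\qquad\forall\,v\in V.$$
We assume that a valid vector exists. For differentiable, nondecreasing travel time functions, the marginal social cost tolls are one. MINTB asks for a valid vector with the fewest positive components.

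**Lemma 1** *A vector $\beta\ge0$ is valid if and only if there is $\pi\in\mathbb R^{\mathcal N}$ such that $\pi_j-\pi_i\le s_a+\beta_a$ for every arc $a=(i,j)$, with equality whenever $\bar v_a>0$.*

*Proof* By flow conservation, every $\pi$ and every $v\in V$ satisfy
$$\sum_{a=(i,j)}v_a(\pi_j-\pi_i)=\sum_k b_k(\pi_{d_k}-\pi_o).\tag{1}$$
If $\pi$ is as in the statement, the right side of (1) is at most $(s+\beta)^Tv$, with equality for $v=\bar v$. Hence $\beta$ is valid.

Conversely, let $\beta$ be valid and let $\pi_j$ be the distance from $o$ to $j$ under $s+\beta$. The inequalities hold. The right side of (1) is the least cost of a feasible flow, which is $(s+\beta)^T\bar v$. Thus $\sum_a\bar v_a(s_a+\beta_a-\pi_j+\pi_i)=0$, and every term vanishes. □

This leads to the following problem.

**Minimum Violated Difference Constraints (MINDC)** We are given variables $\pi_1,\dots,\pi_n$ and a set $\mathcal E$ of constraints. Constraint $e$ reads $\pi_j-\pi_i\le c_e$, where $i\ne j$ and $c_e$ is an integer, and has a positive rational or infinite weight $w_e$. Find $\pi$ that minimizes the total weight of the violated constraints.

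A constraint of infinite weight is *hard*. We assume that the optimal value, OPT, is finite, and write $N=\max\{n,|\mathcal E|,2\}$.

To represent MINTB, give each arc $a=(i,j)$ the constraint $\pi_j-\pi_i\le s_a$ with weight one. If $\bar v_a>0$, add the hard constraint $\pi_i-\pi_j\le-s_a$. By Lemma 1, any $\pi$ that satisfies the hard constraints yields the valid tolls
$$\beta_a=\max\{0,\pi_j-\pi_i-s_a\},\tag{2}$$
and the number of booths equals the violated weight. Conversely, the potential of a valid toll vector satisfies the hard constraints and violates only constraints of tolled arcs. The two problems therefore have the same optimal value, and $N\le2m$.

**Lemma 2** *If $C$ is a positive integer and $c_e\ge-C$ for all $e$, then MINDC has an optimal solution in $\{0,1,\dots,nC\}^n$.*

*Proof* View each constraint satisfied by a fixed optimal solution as an arc $(i,j)$ of length $c_e$. These arcs contain no negative cycle. Let $\pi_j$ be the least length of a path, possibly empty, that ends at $j$. Then $\pi$ satisfies all these constraints and has integer entries in $[-nC,0]$. Add $nC$ to every entry. □

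## 3 A strengthened linear programming relaxation

The relaxation examined in [1] can be too small by a factor of $m/4$ even with one OD-pair (see the Appendix). We replace it with one that describes the joint distribution of every small set of potentials.

A *local system of order $D$* on a finite set $P$ assigns to each $I\subseteq P$ with $|I|\le D$ a finitely supported joint distribution of real variables $(X_p)_{p\in I}$. These distributions must agree on common subsets. There need not be a joint distribution of all the variables, but any probability involving at most $D$ of them is well defined. Conditioning on an event $X_u=t$ of positive probability gives a local system of order $D-1$.

For a positive integer $T$, put
$$L=\lceil\log_2(16NT)\rceil.\tag{3}$$
The relaxation is
$$\begin{array}{lll}\text{LP}(T):&\min&\sum_{e:\,w_e<\infty}w_ey_e\\[2pt]
&\text{s.t.}&(z_1,\dots,z_n)\text{ is a local system of order }L+2\text{ with values in }\{0,\dots,T\},\\[2pt]
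&&y_e=\Pr[z_j-z_i>c_e]\quad\forall\,e\in\mathcal E,\\[2pt]
&&y_e=0\quad\text{if }w_e=\infty.\end{array}$$
Its variables are the probabilities of the assignments to sets of at most $L+2$ potentials. All conditions are linear in these probabilities, so LP$(T)$ is a linear program with $(NT)^{O(\log NT)}$ variables and constraints. Denote its value by $Z(T)$. A deterministic vector is a local system. Hence $Z(T)\le\text{OPT}$ whenever $T\ge nC$, with $C$ as in Lemma 2.

## 4 A recursive rounding procedure

The mean values of the $z_i$ satisfy the hard constraints, but they may violate every constraint with $y_e>0$. We want potentials that violate $e$ with probability not much larger than $y_e$. They will be read off from a random cut, which we first construct in an abstract setting.

### 4.1 A random cut

Fix an integer $L\ge3$ and a set $P$ of at most $2^L$ *points*. Put
$$\delta=\frac1{20L},\qquad Q=\frac{4L}{\delta^2}=1600L^3,\qquad\kappa=\frac{1+\delta}{(1-\delta)(1-6\delta)}.$$
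Both $\delta Q$ and $Q/2$ are integers. Since $\delta\le1/60$, we have $\kappa\le1+10\delta$, and so $\kappa^L<2$.

Let $X$ be a local system on $P$, of order at least two, with values in $[0,1]$. Write $\bar X_p=\mathbb E X_p$. For an ordered pair $\varphi=(p,q)$, define
$$y(\varphi)=\Pr[X_q>X_p],\qquad h(\varphi)=\min\{h\ge0:\ \Pr[X_q\le X_p+h]=1\}.$$
Thus $y$ measures how often there is an increase from $p$ to $q$, and $h$ measures how large it can be. Note that
$$\bar X_q-\bar X_p\le\min\{h(\varphi),y(\varphi)\}.\tag{4}$$
A set $S\subseteq P$ *cuts* $\varphi$ if $p\notin S$ and $q\in S$.

Suppose that $X$ had a true joint distribution. We could then sample it and take $S=\{p:X_p>\theta\}$ for a uniform threshold $\theta$. This set cuts two pairs $\varphi$ and $\psi$ simultaneously with probability at most $h(\varphi)y(\psi)$. The next theorem nearly recovers this bound from local information.

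**Theorem 1** *Let $0\le d\le L$, and let $X$ be a $[0,1]$-valued local system of order $d+2$ on $P$. The procedure $\mathrm{CUT}(d,X)$ below returns a random set $S$ with the following properties.*

(a) *$S$ contains every $p$ with $X_p\equiv1$ and no $p$ with $X_p\equiv0$.*

(b) *Every pair $\varphi$ is cut with probability at most $\kappa^d\min\{h(\varphi),y(\varphi)\}$.*

(c) *Any two pairs $\varphi,\psi$ are both cut with probability at most*
$$16\,dQ\kappa^d\,h(\varphi)\,y(\psi)+(\kappa/2)^d.$$

For a point $u$ and a value $t>0$ with $\Pr[X_u=t]>0$, let $X^{u,t}$ be the local system obtained by conditioning on $X_u=t$ and replacing each $X_p$ by $\min\{X_p/t,1\}$. It magnifies the interval $[0,t]$, and the point $u$ is identically one in it.

**Procedure CUT$(d,X)$**

**Step 0:** If $d=0$, draw $\theta$ uniformly from $[0,1)$ and return $\{p:\bar X_p>\theta\}$.

**Step 1:** Toss a fair coin. On heads, perform Steps 2–4 and return the resulting set. On tails, perform them for the system $1-X$ and return the complement of the resulting set.

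**Step 2:** Let $U=\{u:\bar X_u\le1/2\}$. Make the following choices independently.

- For each $u\in U$ and $k=1,\dots,Q$, draw $t$ from the distribution of $X_u$. With probability $t$, set $S_{u,k}=\mathrm{CUT}(d-1,X^{u,t})$. Otherwise set $S_{u,k}=\emptyset$.
- For each $u\in U$, draw an integer $\gamma_u\ge0$ with $\Pr[\gamma_u\ge j]=(1+\delta)^{-j}$ for $j=0,1,\dots$

Define the *score* of $u$ at $p$ as $\sigma_u(p)=\gamma_u+|\{k:p\in S_{u,k}\}|$.

**Step 3:** Accept these choices if every $u\in U$ satisfies
$$\gamma_u<\delta Q\qquad\text{and}\qquad|\{k:u\in S_{u,k}\}|\ge(\bar X_u-\delta)Q.$$
Otherwise repeat Step 2 with fresh choices.

**Step 4:** Draw an integer $\theta$ uniformly from $[\delta Q,(\frac12-2\delta)Q]$. For $p\in U$, let $\sigma(p)=\max_{u\in U}\sigma_u(p)$. The resulting set is
$$(P\setminus U)\cup\{p\in U:\sigma(p)\ge\theta\}.$$

The procedure combines many recursive cuts. The analysis shows that they are paid for essentially only once, so that each level loses a factor of only $\kappa$.

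### 4.2 Analysis of the procedure

We first study the maximum of the scores. The *leader* at $q$ is the point $u(q)\in U$ with the largest score at $q$, with ties broken by a fixed order. For $\varphi=(p,q)$, let $\Delta(\varphi)$ be the number of indices $k$ for which $S_{u(q),k}$ cuts $\varphi$. Then
$$\sigma(q)-\sigma(p)\le\sigma_{u(q)}(q)-\sigma_{u(q)}(p)\le\Delta(\varphi).\tag{5}$$

**Lemma 3** *Consider one execution of Step 2 with $U\ne\emptyset$, without conditioning on acceptance. Suppose that each $S_{u,k}$ cuts $\varphi$ with probability at most $\lambda$, cuts $\psi$ with probability at most $\lambda'$, and cuts both with probability at most $\lambda''$. Then*
$$\mathbb E\,\Delta(\varphi)\le(1+\delta)Q\lambda,\tag{6}$$
$$\mathbb E\big[\Delta(\varphi)\,\mathbf 1\{\Delta(\psi)>0\}\big]\le(1+\delta)Q\lambda''+4Q^2\lambda\lambda'.\tag{7}$$

*Proof* Write $\varphi=(p,q)$ and $\psi=(p',q')$. Fix $u$ and $k$. When all choices except $\gamma_u$ are fixed, $u$ leads at $q$ exactly when $\gamma_u$ reaches some integer threshold. Changing $S_{u,k}$ moves this threshold by at most one, and so changes the probability by a factor of at most $1+\delta$. Averaging over the other choices and over the changed value of $S_{u,k}$ gives
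$$\Pr[u(q)=u\mid S_{u,k}]\le(1+\delta)\Pr[u(q)=u].\tag{8}$$
The probability that $u$ leads at $q$ and $S_{u,k}$ cuts $\varphi$ is thus at most $(1+\delta)\lambda\Pr[u(q)=u]$. Summing over $u$ and $k$ proves (6).

Call $u$ a *contender* at $q$ if its score there is within two of the largest, and let $\nu(q)$ be the number of contenders. We claim that
$$\mathbb E\,\nu(q)^2\le4.\tag{9}$$
Fix all the sets. Raising $\gamma_u$ by three is an injective map on the vectors $\gamma$ that multiplies probabilities by $(1+\delta)^{-3}$. It turns a contender $u$ into the unique maximizer. Hence $\mathbb E\,\nu(q)\le(1+\delta)^3$. Similarly, raising the shifts of two distinct contenders by three places both strictly above all the others, and at most two ordered pairs have that property. Hence $\mathbb E[\nu(q)(\nu(q)-1)]\le2(1+\delta)^6$. The two bounds add up to less than four, which proves (9).

Now $\Delta(\varphi)\mathbf 1\{\Delta(\psi)>0\}\le B_1+B_2$, where

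- $B_1$ counts the indices $k$ for which $S_{u(q),k}$ cuts both pairs;
- $B_2$ counts the ordered pairs of distinct indices $(u,k)\ne(u',k')$ for which $u=u(q)$, $u'=u(q')$, $S_{u,k}$ cuts $\varphi$, and $S_{u',k'}$ cuts $\psi$.

By (8), $\mathbb EB_1\le(1+\delta)Q\lambda''$.

To bound a term of $B_2$, replace $S_{u,k}$ and $S_{u',k'}$ by independent copies. At any point, the difference between two scores changes by at most two. So if the term is counted, then after the replacement $u$ is a contender at $q$ and $u'$ is a contender at $q'$. This event is independent of the two original sets, which are also independent of each other. The replacement does not change the distribution of the experiment. Therefore
$$\mathbb EB_2\le Q^2\lambda\lambda'\,\mathbb E[\nu(q)\nu(q')]\le4Q^2\lambda\lambda',$$
by (9) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1* We use induction on $d$. For $d=0$, part (a) is immediate, (b) follows from (4), and the bound in (c) equals one. Let $d\ge1$.

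The two outcomes of the coin are symmetric. The pair $(q,p)$ has the same values of $h$ and $y$ in $1-X$ as $(p,q)$ has in $X$. Moreover, a set cuts $(q,p)$ exactly when its complement cuts $(p,q)$.

*Acceptance.* By (a) at depth $d-1$, the point $u$ belongs to $S_{u,k}$ exactly when the recursive call is made. This has probability $\bar X_u$. By Hoeffding's inequality [11], a sum of $Q$ independent $0$–$1$ variables falls more than $\delta Q$ below its mean with probability at most $e^{-2\delta^2Q}=e^{-8L}$. Also, $\Pr[\gamma_u\ge\delta Q]=(1+\delta)^{-4L/\delta}\le2^{-4L}$. Step 3 therefore rejects with probability at most
$$2^L(e^{-8L}+2^{-4L})\le2^{1-3L}\le\delta.$$
Conditioning on acceptance increases the expectation of a nonnegative variable by a factor of at most $1/(1-\delta)$.

*Part (a).* Suppose that the coin shows heads. If $X_p\equiv1$, then $p\notin U$, so $p\in S$. If $X_p\equiv0$, then $p$ lies in no $S_{u,k}$, so $\sigma(p)<\delta Q\le\theta$ and $p\notin S$. Tails is symmetric.

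*Three kinds of pairs.* The threshold $\theta$ has at least $(1-6\delta)Q/2$ possible values. On heads, acceptance gives $\sigma(p)\ge(\bar X_p-\delta)Q$ for every $p\in U$. At most $(\frac12-\bar X_p)Q$ values of $\theta$ exceed this number, and none does if $\bar X_p\ge\frac12-\delta$. Hence
$$\Pr[p\notin S\mid\text{heads}]\le\begin{cases}\dfrac{1-2\bar X_p}{1-6\delta}&\text{if }\bar X_p<\frac12-\delta,\\[6pt]0&\text{otherwise.}\end{cases}\tag{10}$$
The same bound, with $1-\bar X_q$ in place of $\bar X_p$, holds for $\Pr[q\in S\mid\text{tails}]$.

Call $(p,q)$ *low* if both means are at most $1/2$, *high* if both are at least $1/2$, and *split* otherwise. By (10), a low pair can be cut only on heads, and a high pair only on tails. A split pair can be cut only if
$$\bar X_p<\tfrac12<\bar X_q\qquad\text{and}\qquad\bar X_q-\bar X_p>\delta.\tag{11}$$

*Part (b).* By (10), a split pair satisfying (11) is cut with probability at most $(\bar X_q-\bar X_p)/(1-6\delta)$. Together with (4), this proves (b) for split pairs. By symmetry, it remains to treat a low pair $\varphi=(p,q)$.

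Let $h^{u,t}$ and $y^{u,t}$ refer to the system $X^{u,t}$. Then
$$h^{u,t}(\varphi)\le h(\varphi)/t,\qquad y^{u,t}(\varphi)\le\Pr[X_q>X_p\mid X_u=t].\tag{12}$$
The last probability averages over $t$ to $y(\varphi)$. Given $t$, the recursive call is made with probability $t\le1$. By induction, each $S_{u,k}$ thus cuts $\varphi$ with probability at most
$$\sum_{t>0}\Pr[X_u=t]\;t\,\kappa^{d-1}\min\{h^{u,t}(\varphi),y^{u,t}(\varphi)\}\le\kappa^{d-1}\min\{h(\varphi),y(\varphi)\}.\tag{13}$$
The set $S$ cuts $\varphi$ only if the coin shows heads and $\sigma(p)<\theta\le\sigma(q)$. By (5),
$$\Pr[S\text{ cuts }\varphi]\le\frac12\cdot\frac1{1-\delta}\cdot\frac{\mathbb E\,\Delta(\varphi)}{(1-6\delta)Q/2}=\frac{\kappa\,\mathbb E\,\Delta(\varphi)}{(1+\delta)Q}.\tag{14}$$
Now (6) and (13) give (b).

*Part (c).* Write $h=h(\varphi)$ and $y=y(\psi)$. Suppose that $\varphi$ is split and can be cut. Then $h>\delta$ by (4) and (11). Applying (b) to $\psi$ bounds the probability in (c) by $2y\le(2/\delta)hy\le16Qhy$. If $\psi$ is split and can be cut, then $y>\delta$, and applying (b) to $\varphi$ gives the same bound. A low pair and a high pair are never cut together. By symmetry, we may therefore assume that both pairs are low.

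By (13), Lemma 3 applies with $\lambda=2h$ and $\lambda'=2y$. By induction and (12), each $S_{u,k}$ cuts both pairs with probability at most
$$\sum_{t>0}\Pr[X_u=t]\;t\left(16(d-1)Q\kappa^{d-1}\,\frac ht\,y^{u,t}(\psi)+(\kappa/2)^{d-1}\right).$$
The factor $t$ cancels in the first term. In the second term it averages to $\bar X_u\le1/2$. So we may take
$$\lambda''=16(d-1)Q\kappa^{d-1}hy+\tfrac12(\kappa/2)^{d-1}.$$
By (5), $S$ can cut $\psi$ only if $\Delta(\psi)>0$. The argument for (14), followed by (7), gives
$$\begin{aligned}\Pr[S\text{ cuts }\varphi\text{ and }\psi]&\le\frac{\kappa\,\mathbb E[\Delta(\varphi)\mathbf 1\{\Delta(\psi)>0\}]}{(1+\delta)Q}\\&\le\kappa\lambda''+16\kappa Qhy\\&\le16\,dQ\kappa^dhy+(\kappa/2)^d.\end{aligned}$$
This completes the induction. □

### 4.3 From cuts to potentials

**Theorem 2** *Suppose that LP$(T)$ is feasible. Let $L$ be given by (3), and put $\alpha=64LQ=O(\log^4(NT))$. A randomized algorithm finds an integer vector $\pi$ whose violated weight is at most $4\alpha Z(T)$. Its expected running time is $(NT)^{O(\log NT)}$ times a polynomial in the input length.*

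*Proof* Solve LP$(T)$. Let $P=\{1,\dots,n\}\times\{-T,\dots,T\}$, so that $|P|\le3NT\le2^L$. The variables
$$X_{(i,r)}=\min\Big\{1,\ \max\Big\{0,\ \frac{z_i-r}{T}\Big\}\Big\}$$
form a local system of order $L+2$ on $P$. Compute $S=\mathrm{CUT}(L,X)$ and set
$$\pi_i=\min\{r:(i,r)\notin S\}.$$
Since $X_{(i,-T)}\equiv1$ and $X_{(i,T)}\equiv0$, Theorem 1(a) gives $-T<\pi_i\le T$.

Suppose that $\pi_i=r$ and that constraint $e$ is violated, so $\pi_j>r+c_e$. Put $r'=\max\{r+c_e,-T\}$. Then $-T\le r'<\pi_j$, and $S$ cuts both
$$\varphi=\big((i,r),(i,r-1)\big)\qquad\text{and}\qquad\psi=\big((i,r),(j,r')\big).$$
We have $h(\varphi)\le1/T$. Also $y(\psi)\le y_e$, because $z_j-z_i\le c_e$ implies $z_j-r'\le z_i-r$. Apply Theorem 1(c) and sum over the $2T$ possible values of $r$:
$$\Pr[\pi\text{ violates }e]\le2T\Big(32LQ\,\frac{y_e}{T}+2^{1-L}\Big)\le\alpha y_e+\frac1{4N}.\tag{15}$$

Let $F$ be the violated weight and let $\Lambda=4\alpha Z(T)$. If $\Lambda=0$, then every $y_e$ is zero, and (15) gives $\Pr[F>0]\le1/4$. If $\Lambda>0$, then
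$$\Lambda\Pr[F>\Lambda]\le\mathbb E\min\{F,\Lambda\}\le\sum_e\min\{w_e,\Lambda\}\Big(\alpha y_e+\frac1{4N}\Big)\le\alpha Z(T)+\frac\Lambda4=\frac\Lambda2.$$
In either case $F\le\Lambda$ with probability at least $1/2$. Repeat the rounding until this happens.

A call of CUT executes Step 2 at most twice in expectation, and each execution makes at most $|P|Q$ recursive calls. The expected total number of calls is thus $O((2|P|Q)^L)=(NT)^{O(\log NT)}$. Each call works with a conditional distribution of the solution of LP$(T)$, and its own work is polynomial in the size of that solution. □

## 5 Approximation guarantees

When the constants $c_e$ are large, scaling keeps $T$ polynomial in $N$.

**Theorem 3** *Consider an instance of MINDC with a finite optimum and $|c_e|\le W$ for all $e$. A randomized algorithm always returns a solution of weight*
$$O\big(\log^3N\,\log(NW)\big)\cdot\mathrm{OPT}.$$
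*Its expected running time is $N^{O(\log N)}$ times a polynomial in the input length.*

*Proof* Let $H=\lfloor\log_NW\rfloor+1$ and $c^l_e=\lceil c_e/N^l\rceil$ for $0\le l\le H$. For $l=H,H-1,\dots,0$, we construct a set $\mathcal E^l\subseteq\mathcal E$ and an integer vector $\pi^l$ such that
$$\pi^l_j-\pi^l_i\le c^l_e\qquad\forall\,e\in\mathcal E^l.\tag{16}$$
Since $N^H>W$, all $c^H_e$ are nonnegative, and we can take $\mathcal E^H=\mathcal E$ and $\pi^H=0$.

Given $\mathcal E^{l+1}$ and $\pi^{l+1}$, form an instance on $\mathcal E^{l+1}$ with the same weights and the constants
$$\hat c_e=c^l_e-N(\pi^{l+1}_j-\pi^{l+1}_i).$$
Because $c_e^{l+1}=\lceil c_e^l/N\rceil$, inequality (16) gives $\hat c_e\ge c^l_e-Nc^{l+1}_e>-N$.

Let $\pi^*$ be optimal for the original instance. The vector $\pi^*/N^l-N\pi^{l+1}$ satisfies every new constraint whose original is satisfied by $\pi^*$. So the new instance has optimal value at most OPT, and Lemma 2 shows that its relaxation satisfies $Z(N^2)\le\text{OPT}$.

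Theorem 2 with $T=N^2$ yields an integer vector $\hat\pi$ that violates weight $O(\log^4N)\cdot\text{OPT}$. Remove the violated constraints to obtain $\mathcal E^l$, and put $\pi^l=N\pi^{l+1}+\hat\pi$. Then (16) holds.

Finally, $\pi^0$ violates only removed constraints. Their total weight is $O(H\log^4N)\cdot\text{OPT}$, and $H\log N\le\log(NW)$. □

We can now state the main result.

**Theorem 4** *Consider MINTB on a network with $m$ arcs and one origin, where the system optimal flow is given and its travel times are integers in $[0,W]$.*

(a) *A randomized algorithm always returns a valid toll vector whose number of booths is $O(\log^3m\,\log(mW))$ times the minimum. Its expected running time is $m^{O(\log m)}$ times a polynomial in the input length.*

(b) *The linear program LP$(nW)$ has size $(mW)^{O(\log mW)}$, and its value $Z$ satisfies*
$$Z\le\mathrm{OPT}\le O(\log^4(mW))\,Z.$$

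*Proof* Use the instance of MINDC from Sect. 2. The solution given by Theorem 3 has finite weight, so it satisfies the hard constraints, and (2) converts it into valid tolls. This proves (a). Part (b) follows from Lemma 2 with $C=W$ and from Theorem 2. □

The same proof applies when booths have different positive costs, since the weights in MINDC are arbitrary. Reversing all arcs covers networks with many origins and one destination.

Theorem 3 also applies to the related problems named in Sect. 1.

**Corollary 1** *Let $N$ be the total number of nodes, arcs, jobs, precedence relations and options in the instance, and suppose that all lengths, durations and bounds are integers of absolute value at most $W$. The following problems can be approximated with the ratio and running time of Theorem 3.*

(a) *Delete arcs of minimum weight from a digraph so that no negative cycle remains.*

(b) *(Length-bounded cut) In a digraph with nonnegative lengths, delete arcs of minimum weight so that every path from a given source to a given sink is longer than a bound $B$.*

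(c) *(Discrete time–cost tradeoff) Given jobs with precedence constraints, a list of duration and nonnegative cost options for each job, and an attainable deadline, meet the deadline at minimum cost.*

*Proof* Problem (a) is MINDC, because a system of difference constraints is feasible exactly when it has no negative cycle.

For (b), use the constraint of every arc and add the hard constraint $\pi_{\rm sink}-\pi_{\rm source}\ge B+1$. The arcs violated by a solution form a feasible cut. Conversely, after a feasible cut is deleted, the distances from the source, truncated at $B+1$, satisfy all remaining constraints.

For (c), introduce a variable for time zero and start and finish variables for each job. Hard constraints keep the jobs between time zero and the deadline, and enforce precedence. After dominated options are discarded, a job has durations $\tau_1>\dots>\tau_r$ and costs $f_1<\dots<f_r$. Require finish $-$ start $\ge\tau_r$ as a hard constraint. For each $i<r$, require finish $-$ start $\ge\tau_i$ with weight $f_{i+1}-f_i$. The violated weight of the job is then the cost of its cheapest option that fits, minus the unavoidable cost $f_1$. □

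## 6 Conclusions

For one origin and polynomially bounded integer travel times, MINTB on an arbitrary network can be approximated within $O(\log^4m)$ in randomized quasi-polynomial time, and a linear program certifies the quality of the solution. In particular, this case cannot be NP-hard to approximate within a factor $\omega(\log^4m)$ unless NP has randomized quasi-polynomial time algorithms.

The result is theoretical. The constants are large, and no computational advantage over the methods of [1,2] is claimed. The proof also needs a single potential, so it does not cover networks with both several origins and several destinations. We do not know whether the same ratio can be reached in polynomial time, or whether the dependence on $\log W$ can be removed.

## Appendix

The formulation in [1,10] minimizes $\sum_ay_a$ over valid tolls subject to $\beta_a\le My_a$ and $y_a\in\{0,1\}$. Bai et al. [1] show that its Lagrangian bound equals the value $z_{\rm LP}$ of its linear relaxation. The following example contrasts this bound with Theorem 4(b).

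**Proposition 1** *For every even $m\ge2$, there is an instance with $m$ arcs, one OD-pair and integer travel times at most $m$ at the system optimum for which $\mathrm{OPT}=m/2$, while $z_{\rm LP}<2$ for every $M$ that leaves the formulation feasible.*

*Proof* Let $k=m/2$. Join $k$ pairs of parallel arcs in series, and send two units of demand through them. In pair $i$, the travel time functions are $t_iv$ and the constant $2t_i$, where $t_1=k$ and $t_i=1$ for $i>1$.

The system optimum puts one unit on every arc, so the travel times in pair $i$ are $t_i$ and $2t_i$. A toll vector is valid exactly when, in each pair, the first toll exceeds the second by $t_i$. Hence $\text{OPT}=k$, and feasibility requires $M\ge k$. Tolling only the first arc of each pair gives $z_{\rm LP}\le(2k-1)/M<2$. □

## References

1. Bai, L., Hearn, D.W., Lawphongpanich, S.: A heuristic method for the minimum toll booth problem. J. Glob. Optim. **48**, 533–548 (2010)
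2. Bai, L., Rubin, P.A.: Combinatorial Benders cuts for the minimum tollbooth problem. Oper. Res. **57**(6), 1510–1522 (2009)
3. Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., Skutella, M.: Length-bounded cuts and flows. ACM Trans. Algorithms **7**(1), Article 4 (2010)
4. Basu, S., Lianeas, T., Nikolova, E.: New complexity results and algorithms for the minimum tollbooth problem. In: Web and Internet Economics (WINE) (2015). arXiv:1509.07260
5. Bérczi, K., Göke, A., Mendoza-Cadena, L.M., Mnich, M.: Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017 (2022)
6. Daboul, S., Held, S., Vygen, J.: Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446 (2020)
7. Even, G., Naor, J., Schieber, B., Sudan, M.: Approximating minimum feedback sets and multicuts in directed graphs. Algorithmica **20**, 151–174 (1998)
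8. Goldberg, A.V.: Scaling algorithms for the shortest paths problem. SIAM J. Comput. **24**, 494–504 (1995)
9. Harks, T., Kleinert, I., Klimm, M., Möhring, R.H.: Computing network tolls with support constraints. Networks **65**, 262–285 (2015)
10. Hearn, D.W., Ramana, M.: Solving congestion toll pricing models. In: Marcotte, P., Nguyen, S. (eds.) Equilibrium and Advanced Transportation Modeling, pp. 109–124. Kluwer, Norwell (1998)
11. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
12. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307 (2005)
13. Lee, E.: Improved hardness for cut, interdiction, and firefighter problems. In: International Colloquium on Automata, Languages, and Programming (ICALP) (2017)
14. Miller, G.L., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: ACM Symposium on Parallelism in Algorithms and Architectures (SPAA) (2013)
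15. Rothvoß, T.: Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473 (2011)
16. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. **4**, 177–192 (1970)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
18. Svensson, O.: Hardness of vertex deletion and project scheduling. Theory Comput. **9**, 759–781 (2013)
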